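# Simulating Large Weights with a Single Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold element may need weights that are exponential in the number of its inputs. Siu and Bruck proved that a polynomial-size network of such elements can be given polynomially bounded integer weights if its depth is raised from $d$ to $2d+1$. We give a short, explicit proof of this theorem. Halve the weights repeatedly, and reduce all the resulting sums modulo one small number. The coarsest sum whose residue is far from zero then reveals the output of the element. The proof uses no primes, no harmonic analysis and no probability, and there are no errors to control. A separate short argument, also without primes, recovers the depth bound $d+1$ of Goldmann, Håstad and Razborov.

## 1 Introduction

The weights of a neural network are stored with limited precision, so it matters whether large weights add to its computational power. For a single threshold element they do. In a network they can be exchanged for a few more layers. The purpose of this paper is to prove this with as little machinery as possible.

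**Linear Threshold Functions:** Boolean values are written as $1$ and $-1$. A *threshold gate* computes

$$f(Y)=\operatorname{sgn}F(Y),\qquad F(Y)=\sum_{i=1}^{m}w_iy_i,$$

where $F$ never vanishes. The input $y_1$ is fixed to $1$, so the bias counts as a weight.

We may take the $w_i$ to be integers with $|w_i|\le m!$ [10]. To recall why, note that the polyhedron $\{w: f(Y)\,w\cdot Y\ge1\text{ for all }Y\}$ is nonempty and contains no line, so it has a vertex. The vertex solves a nonsingular $m\times m$ system with all entries $\pm1$. By Cramer's rule, multiplying it by the absolute value of the determinant gives the required weights.

**Threshold Circuits:** The *size* of a circuit is its number of gates. The class $LT_d$ consists of the functions of $n$ variables computed by threshold circuits of depth at most $d$ and size polynomial in $n$. The class $\widehat{LT}_d$ requires in addition that all weights be *small*, that is, integers bounded by a polynomial in $n$.

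**Main Results:** Siu and Bruck [11, 12] proved that $LT_1\subsetneq\widehat{LT}_3$ and $LT_d\subseteq\widehat{LT}_{2d+1}$. Their proof combines a shallow circuit for iterated addition, a bound on the spectral norm of COMPARISON, and a probabilistic approximation by sparse polynomials based on [3]. Goldmann, Håstad and Razborov [4] lowered the depth to $d+1$, and Goldmann and Karpinski [5] made that simulation explicit.

The simplest earlier proofs that we know are those of Hofmeister [9] and of Amano and Maruoka [1], which simulate a gate in depth two. They halve the weights repeatedly and ask whether the resulting sums take certain small values. A large sum can have a small residue, so each question is asked modulo many primes. One must then bound the number of primes that answer wrongly, make sure that they are outvoted, and show that enough small primes exist.

We keep the halving from [9] and remove all the later steps. Our observation is that, when the sums are read from coarsest to finest, *a residue can mislead only after the correct answer has appeared*. It is therefore enough to accept the first answer, and a single modulus suffices. This gives Theorems 1 and 2, with size and weight bounds that do not depend on $d$. Theorem 3, which is not needed for them, obtains depth $d+1$ by a different route.

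The other ingredients of Theorems 1 and 2 are known. A truncated sum that leaves a window around zero never returns, a fact that underlies automata for linear inequalities [13]. Lemma 2 is the usual device for computing symmetric functions (see [6]). Selecting the first nonzero entry of a list is the usual way to compare two numbers. Saving a layer by expressing a gate as a sum goes back at least to [12], and exact disjoint decompositions of threshold gates appear in [7].

## 2 Main Results

Fix a gate $f=\operatorname{sgn}F$ with $m$ integer weights. Multiply the weights by $m+1$, so that $|F|>m$ on every input. Choose $L=O(m\log m)$ such that now $|w_i|<2^L$ for all $i$.

**Definition:** For $0\le j\le L$, let $F_j$ be the linear form whose coefficients are the numbers $w_i/2^j$ rounded toward zero. Each coefficient of $F_j-2F_{j+1}$ is $0$ or $\pm1$, so

$$F_0=F,\qquad F_L=0,\qquad |F_j-2F_{j+1}|\le m. \tag{1}$$

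Let $\chi:\mathbb Z\to\{-1,0,1\}$ be the function of period $6m+1$ given by

$$\chi(z)=\begin{cases}0&\text{if }|z|\le m,\\ \operatorname{sgn}z&\text{if }m<|z|\le 3m,\end{cases}$$

and put $c_j=\chi(F_j)$.

**Lemma 1** *On every input, the list $c_{L-1},\dots,c_1,c_0$ has a nonzero entry, and the first such entry equals $f$.*

*Proof.* Let $k$ be the largest index with $|F_k|>m$. It exists because $|F_0|>m$, and $k<L$ because $F_L=0$. For $j>k$ we have $|F_j|\le m$, so $c_j=0$. By (1),

$$m<|F_k|\le 2|F_{k+1}|+m\le 3m,$$

so $c_k=\operatorname{sgn}F_k$. Again by (1), $F_{j+1}>m$ implies $F_j>m$, and $F_{j+1}<-m$ implies $F_j<-m$. Hence $\operatorname{sgn}F_k=\operatorname{sgn}F_0=f$. ∎

For example, let $F=21y_1+18y_2$ and $Y=(1,1)$. The sums $F_4,\dots,F_0$ are $2,4,9,19,39$, the modulus is $13$, and the list is $0,1,-1,1,0$. The wrong sign in the third place comes too late to matter.

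**Functions of a small sum:** Since $\chi$ is periodic, $c_j$ depends on the coefficients of $F_j$ only modulo $6m+1$. It is thus a function of a sum with small weights. Any such function is an affine combination of gates with small weights.

**Lemma 2** *For every $\varphi:\mathbb Z\to\mathbb R$ and all integers $R,B$ with $|R|\le B$,*

$$2\varphi(R)=\varphi(-B)+\varphi(B)+\sum_{t=-B}^{B-1}\bigl(\varphi(t+1)-\varphi(t)\bigr)\operatorname{sgn}(2R-2t-1).$$

*Proof.* The terms with $t<R$ telescope to $\varphi(R)-\varphi(-B)$, and those with $t\ge R$ to $\varphi(R)-\varphi(B)$. ∎

These two lemmas give the simulation of a single gate.

**Theorem 1**

$$LT_1\subsetneq\widehat{LT}_3$$

*Proof.* Let $R_j$ be $F_j$ with each coefficient reduced modulo $6m+1$ into $[-3m,3m]$. Then $c_j=\chi(R_j)$ and $|R_j|\le 3m^2$. The first layer consists of the gates

$$\operatorname{sgn}(2R_j-2t-1),\qquad 0\le j<L,\quad -3m^2\le t<3m^2. \tag{2}$$

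By Lemma 2 with $\varphi=\chi$ and $\varphi=|\chi|$, both $2c_j$ and $2|c_j|$ are affine combinations of the gates (2) with index $j$, with integer coefficients in $[-2,2]$. Therefore each of

$$g_j=\operatorname{sgn}\Bigl(2c_j-\sum_{j<l<L}2|c_l|-1\Bigr),\qquad 0\le j<L, \tag{3}$$

is a single gate with small weights in the second layer.

We have $g_j=1$ exactly when $c_j=1$ and $c_l=0$ for all $l>j$. By Lemma 1, this holds for one $j$ if $f=1$ and for none if $f=-1$. Hence

$$f=L-1+\sum_{j=0}^{L-1}g_j. \tag{4}$$

A gate in the third layer takes the sign of this sum.

For strictness, consider $x_1x_2$. It is a function of $x_1+x_2$, so it lies in $\widehat{LT}_2$ by Lemma 2. It is not the sign of an affine function $G$, because $G(1,1)+G(-1,-1)=G(1,-1)+G(-1,1)$. ∎

Equation (4) gives the exact value of $f$. Inside a network, the third layer can therefore be left out.

**Theorem 2**

$$LT_d\subseteq\widehat{LT}_{2d+1}$$

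*Proof.* Replace every gate of the given circuit by its two layers (2) and (3). Wherever a gate (2) reads the output of an original gate, substitute the sum (4) for that output. This changes no value. By induction on $r$, the gates (3) belonging to an original gate of depth $r$ have depth at most $2r$. One last gate takes the sign of (4) for the output, so the depth is at most $2d+1$.

If the given circuit has $s$ gates, then each has $m\le M:=n+s$ and $L=O(M\log M)$. The new circuit has $O(sM^3\log M)$ gates. After the substitution, a gate (2) has weights $O(M)$ on its wires and bias $O(M^3\log M)$. Every other gate has weights $O(1)$ on its wires and bias $O(M\log M)$. ∎

This completes the proof of the theorem of Siu and Bruck.

**One extra layer:** The sharper bound of [4] also has a short proof without primes. In place of Lemma 1 we use Dirichlet's integral $\int_0^\infty\frac{\sin u}{u}\,du=\frac\pi2$. The idea of sampling from a Fourier representation is taken from Bruck and Smolensky [3] and Barron [2]. The idea of passing approximations from layer to layer is taken from [4, 12].

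**Lemma 3** *Let $W\ge1$, $0<\varepsilon\le\frac12$, $\Lambda=\ln(W/\varepsilon^2)$ and $K=\lceil2\Lambda^3/\varepsilon^2\rceil$. There are reals $t_1,\dots,t_K$ such that every integer $z$ with $1\le|z|\le W$ satisfies*

$$\Bigl|\operatorname{sgn}z-\frac{2\Lambda}{\pi K}\sum_{k=1}^K\sin(t_kz)\Bigr|\le3\varepsilon.$$

*Proof.* Both terms are odd in $z$, so let $z>0$. Draw the $t_k$ independently with density $1/(\Lambda t)$ on $[\varepsilon/W,1/\varepsilon]$. Then

$$\Lambda\,\mathbb E\sin(t_kz)=\int_{\varepsilon z/W}^{z/\varepsilon}\frac{\sin u}{u}\,du.$$

This is within $3\varepsilon$ of $\pi/2$: the omitted initial part is at most $\varepsilon$, and integration by parts bounds the tail by $2\varepsilon$ in absolute value.

By Hoeffding's inequality [8], an average of $K$ independent variables in $[-1,1]$ differs from its mean by more than $\delta$ with probability at most $2e^{-K\delta^2/2}$. Take $\delta=\varepsilon/\Lambda$. The probability that $\frac1K\sum_k\sin(t_kz)$ deviates this much for some $z$ is at most $2We^{-\Lambda}=2\varepsilon^2<1$. So some choice of the $t_k$ has error at most $\frac2\pi(3\varepsilon+\varepsilon)\le3\varepsilon$ for all $z$. ∎

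**Theorem 3** *For every fixed $d$,*

$$LT_d\subseteq\widehat{LT}_{d+1}$$

*Proof.* Call a linear combination of polynomially many $\widehat{LT}_r$ functions an *$r$-sum* if its real coefficients are polynomially bounded. Here $\widehat{LT}_0$ consists of the variables and the constant $1$. We show by induction on $r$ that every node of depth at most $r$ is uniformly approximated by an $r$-sum, to any prescribed inverse-polynomial accuracy. The case $r=0$ is trivial.

Let $f=\operatorname{sgn}F$, with $F=\sum_iw_iy_i$, be a gate of depth at most $r+1$. Apply Lemma 3 with $W=\sum_i|w_i|$ and an inverse-polynomial $\varepsilon$. Then $\Lambda$ and $K$ are polynomially bounded. Let $a_{ki}\in[0,2\pi)$ be congruent to $t_kw_i$ modulo $2\pi$. The $y_i$ are integers, so

$$\sin(t_kF)=\sin\Bigl(\sum_ia_{ki}y_i\Bigr).$$

By induction, $\sum_ia_{ki}y_i$ is within $\varepsilon/(2\Lambda)$ of an $r$-sum. Round its coefficients to multiples of $1/N$, for a sufficiently large polynomial $N$. Then $\sum_ia_{ki}y_i$ is within $\varepsilon/\Lambda$ of $S_k/N$, where $S_k$ is an $r$-sum with integer coefficients. Since the sine is $1$-Lipschitz,

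$$\Bigl|f-\frac{2\Lambda}{\pi K}\sum_{k=1}^K\sin(S_k/N)\Bigr|\le4\varepsilon.$$

By Lemma 2, each $\sin(S_k/N)$ is an $(r+1)$-sum. This completes the induction.

Finally, approximate the output within $\frac14$ by a $d$-sum. Round the coefficients to a common polynomial denominator, adding error at most $\frac14$. Clear the denominator and take the sign. ∎

## 3 Concluding Remarks

The simulation in depth $2d+1$ rests on one inequality: a quantity that doubles at each step, up to an error of $m$, cannot leave $[-m,m]$ without first landing in $[-3m,3m]$. Its exit is therefore seen correctly modulo $6m+1$. Given integer weights in binary, the new circuit is built in polynomial time, and the construction remains polynomial when $d$ grows with $n$.

The size can be reduced at no cost. A gate (2) is used only when $\chi(t+1)\ne\chi(t)$, which happens three times per period. Discarding the others leaves $O(mL)=O(m^2\log m)$ gates for each original gate.

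Theorem 3 reaches the smaller depth $d+1$, but its proof is an existence argument and requires $d$ to be fixed. For an explicit simulation in that depth, with $d$ allowed to grow, see [5].
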